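# A Short Proof of Near Optimality for Group Decentralized Lifelong MAPF Using Plan Overwriting

Claude

*Autonomous unpublished manuscript*

## Abstract

Lifelong Multi-Agent Path Finding (L-MAPF) asks a fleet of agents to serve an endless stream of goals without colliding. Group Decentralized Rolling-Horizon Collision Resolution (GD-RHCR) plans separately for groups of nearby agents and reuses each plan as long as it can. DeWeese, Li, and Qu (2026) bound its discounted loss by $6\gamma^m/(1-\gamma)^2+\epsilon/(1-\gamma)$, where $m=\min(\lfloor\mathcal V/2\rfloor+1,H)$ for visibility $\mathcal V$ and horizon $H$, and $\epsilon$ is the solver error. In this paper, we give a short, self-contained proof. We start from a table of optimal actions, let the algorithm overwrite it, and bound the loss from each round of overwriting by one inequality. The argument lowers the constant, allows any replanning schedule, and contains the guarantee for ordinary RHCR. We also clarify how $\epsilon$ must be measured when several groups plan at once.

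## 1 Introduction

In multi-agent path finding (MAPF), agents on a shared map must reach their destinations without running into each other. In **Lifelong MAPF** (L-MAPF), which models robots in a warehouse, every completed goal is followed by another.

A standard planner for this problem is Rolling-Horizon Collision Resolution (RHCR), which periodically computes $H$ steps for the whole fleet (Li et al. 2021). These joint computations are expensive. DeWeese, Li, and Qu (2026), whom we cite as DLQ, introduced Group Decentralized RHCR (GD-RHCR) to split them into parallel computations for small groups. Their main result, Theorem 6.1, says that the loss of GD-RHCR, apart from solver error, decays exponentially as the horizon and the visibility grow.

The difficulty in the analysis is that groups merge, split, and replan at different times. The agents of one group may therefore hold pieces of several plans of different ages. DLQ track the age of each agent's plan and the group that computed it. They decompose values by agent, extend partly used plans to a common horizon, bound the residual collision terms, and reindex the errors by the times at which the plans were made.

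### 1.1 Contributions

The aim of this work is *a proof of the same guarantee that needs none of this bookkeeping.*

**A short proof.** We view the algorithm as overwriting a table that initially holds optimal actions. The proof consists of one tail estimate and one telescoping sum (Appendix A.1). It covers lazy evaluation and randomized, inexact solvers, and it relies on no earlier lemma.

**One theorem for both algorithms.** The proof does not use the rule that triggers replanning. Theorem 5.1 therefore gives both of DLQ's guarantees, for RHCR and for GD-RHCR.

**The solver assumption.** DLQ define $\epsilon$-optimality for the whole fleet and reuse the term for groups. We derive their bound under three ways of carrying the definition over, with constant $2$ or $3$ in place of $6$ (Corollary 5.2). If instead each call may lose the whole fleet's allowance $\epsilon$, the bound is false (Appendix B).

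## 2 Related Works

**Lifelong MAPF.** RHCR is due to Li et al. (2021). The discounted model, GD-RHCR, and the theorem proved again here are due to DLQ. Theirs is the only earlier proof we know. It also telescopes over replanning times, using the remaining values of the cached plans. The PUSH planner of Sanjay and Li (2026) maintains paths for the whole fleet and rewrites a subset at each step, as our table does. Its guarantees concern collisions and deadlocks.

**Locally Interdependent Multi-Agent MDP.** The observation that agents in different groups need time to meet is the Dependence Time Lemma of DeWeese and Qu (2024). We use this idea and include its proof. Their Amalgam Policy, which follows exact infinite-horizon group optima and regroups at every step, has a bound of the same form as ours, also with constant $2$. For a partition that never changes, Wang, Cao, and Tang (2026, Corollary 5) bound regret by twice a bound on the deleted interactions plus the aggregate planning error. Our inequality (3) makes the same kind of comparison for a single round.

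**Rolling Horizons and Hybrid Arguments.** Error bounds for centralized rolling-horizon control are classical (Hernández-Lerma and Lasserre 1990; Alden and Smith 1992). Comparing a new plan with the one it replaces underlies rollout (Bertsekas, Tsitsiklis, and Wu 1997) and switching among temporally extended actions (Sutton et al. 1998). Passing between two processes one change at a time is the hybrid argument (Goldwasser and Micali 1984), familiar in MDPs through the performance difference lemma (Kakade and Langford 2002). Our contribution is a choice of hybrids under which asynchronous replanning needs no separate treatment.

## 3 Motivation: Charging a Plan When It Is Written

A common way to analyze a planner is to show that each executed action is nearly optimal. This does not suit cached plans, because an action near the end of a plan was chosen with almost no lookahead.

**Overwriting:** We charge for a plan once, when it is computed. Imagine that every agent already has an action written down for every future time. A group that replans replaces its next $H$ entries. The erased entries may come from many different plans, but together they form *one candidate for the problem that the group has just solved*. By the group's own objective, the new entries are therefore at least as good, up to solver error.

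**Starting from the optimum:** The algorithm executes only entries that it has written, so we may choose the initial entries freely. We choose them to be optimal. The table then starts with value $V^*(s)$ and converges to the run of the algorithm.

## 4 Setting: L-MAPF and Group Decentralized RHCR

**L-MAPF as Multi-Agent MDP:** We use the model of DLQ. The agents $\mathcal N=\{1,\dots,n\}$ move on a grid with at least two open cells. An action moves an agent to an adjacent cell or leaves it in place. Distances are measured in any metric in which a move has length at most $1$, such as shortest path distance.

An agent's state records its current cell, its previous cell, and its remaining goals. Its next state is a deterministic function of its own state and action. Two agents *collide* in a joint state if they share a cell or have just exchanged cells. Collisions are penalized and do not affect motion.

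For $z\subseteq\mathcal N$, define
$$
r_z(s)=r_{goal}\cdot\#\{i\in z: i\text{ is at its goal}\}+p_{collide}\cdot\#\{(i,j)\in z^2: i\ne j,\ i\text{ and }j\text{ collide}\},
$$
where $p_{collide}<0<r_{goal}\le|p_{collide}|$. The reward is $r=r_{\mathcal N}$, normalized so that $|r|\le1$ in every joint state. Placing all agents on one cell, with their goals elsewhere, shows that
$$
n(n-1)\,|p_{collide}|\le 1. \tag{1}
$$
The *return* of a trajectory is $\sum_{t\ge0}\gamma^t r(s(t))$, where $\gamma\in(0,1)$. We write $V^*(s)$ for the optimal return from $s$.

**Definition 4.1 (groups).** In state $s$, join two agents when their distance is at most $\mathcal V$. The *groups* are the connected components of this graph, and $Z(s)$ is the set of groups.

**Plans and Errors:** A *plan* $P$ for $z$ gives $H\ge1$ actions to each agent of $z$. Since the dynamics are deterministic, a finite-horizon policy yields a plan, possibly a random one. The value of $P$ from state $u$ is
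$$
Q_z(u,P)=\sum_{k=1}^{H-1}\gamma^k r_z(u(k)),
$$
where $u(k)$ is the state after $k$ steps. This value depends only on the states and actions of the agents in $z$. We omit the term $k=0$ because it is the same for all plans. The *error* of $P$ is
$$
\max_{P'}Q_z(u,P')-Q_z(u,P)\ \ge 0 .
$$

**GD-RHCR:** DLQ's theorem concerns the algorithm without soft constraints or a secondary solver ($c_{soft}=0$ and $K_{threshold}=\infty$). At each time $t$, it does the following.

1. It computes the groups $Z(s(t))$.
2. A group keeps its plan if all its agents hold unexhausted actions from the same call to *SOLVER*. Every other group, including every group at $t=0$, calls *SOLVER* on its own state and adopts the resulting plan.
3. Each agent executes the next action of its most recent plan.

Let $V^{GD}(s)$ be the expected return from $s$. Let $e_t$ be the sum of the errors of the plans computed at time $t$.

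## 5 Theory: Near Optimality of GD-RHCR

Throughout, $m=\min(\lfloor\mathcal V/2\rfloor+1,\,H)$.

**Theorem 5.1.** *For every solver and every initial state $s$,*
$$
V^*(s)-V^{GD}(s)\le\frac{2\gamma^m}{(1-\gamma)^2}+\sum_{t\ge0}\gamma^t\,\mathbb E[e_t].
$$
*The same holds under any other rule for choosing which groups replan, provided that every agent always has a planned action to execute.*

DLQ call a solver $\epsilon$-optimal if its expected $H$-step return for the fleet is within $\epsilon$ of the optimum. Their proof for GD-RHCR charges $\epsilon/(1-\gamma)$, which is one $\epsilon$ per timestep. The next statement covers this accounting, the fleet-level definition itself, and a per-call version.

**Corollary 5.2 (DLQ, Theorem 6.1, with a smaller constant).** *Suppose that SOLVER is $\epsilon$-optimal in any one of the following senses.*

- *(a) Per timestep: $\mathbb E[e_t]\le\epsilon$ for all $t$.*
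- *(b) Per call: on each group $z$, the expected error is at most $\epsilon$ when that group's reward is normalized. That is, it is at most $\epsilon\max|r_z|$.*
- *(c) For the fleet: in each state, the solver's plans for all the groups together form a plan for $\mathcal N$ with expected error at most $\epsilon$.*

*Then, with $C=2$ in cases (a) and (b) and $C=3$ in case (c),*
$$
V^*(s)-V^{GD}(s)\le\frac{C\,\gamma^{\min(\lfloor\mathcal V/2\rfloor+1,\,H)}}{(1-\gamma)^2}+\frac{\epsilon}{1-\gamma}.
$$

If each call may lose $\epsilon$ in the units of the whole fleet, then $\mathbb E[e_t]\le n\epsilon$, and case (a) applies with $n\epsilon$. Some dependence on the number of groups is then unavoidable (Appendix B).

**Near Optimality of RHCR:** Take $\mathcal V=\infty$, so that the fleet is one group and $m=H$, and replan every $\alpha\le H$ steps. This is RHCR. For an $\epsilon$-optimal solver, Theorem 5.1 bounds its loss by $2\gamma^H/(1-\gamma)^2+\epsilon/(1-\gamma)$, which is Theorem 4.1 of DLQ.

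## 6 Conclusion and Future Work

The guarantees for RHCR and GD-RHCR both follow from comparing each new plan with the actions it erases. The ages and origins of those actions play no role. Theorem 5.1 also assumes nothing about how plans are produced. Analyzing soft constraints or fallback solvers thus reduces to estimating the errors $e_t$, which we leave to future work.

## References

- Alden, J. M.; and Smith, R. L. 1992. Rolling horizon procedures in nonhomogeneous Markov decision processes. *Operations Research* 40: S183–S194.
- Bertsekas, D. P.; Tsitsiklis, J. N.; and Wu, C. 1997. Rollout algorithms for combinatorial optimization. *Journal of Heuristics* 3: 245–262.
- DeWeese, A.; Li, J.; and Qu, G. 2026. A theoretical framework for parallel lifelong MAPF using group decentralized planning. arXiv:2608.17928.
- DeWeese, A.; and Qu, G. 2024. Locally interdependent multi-agent MDP: Theoretical framework for decentralized agents with dynamic dependencies. In *ICML*. arXiv:2406.06823.
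- Goldwasser, S.; and Micali, S. 1984. Probabilistic encryption. *Journal of Computer and System Sciences* 28: 270–299.
- Hernández-Lerma, O.; and Lasserre, J. B. 1990. Error bounds for rolling horizon policies in discrete-time Markov control processes. *IEEE Transactions on Automatic Control* 35: 1118–1124.
- Kakade, S.; and Langford, J. 2002. Approximately optimal approximate reinforcement learning. In *ICML*.
- Li, J.; Tinka, A.; Kiesel, S.; Durham, J. W.; Kumar, T. K. S.; and Koenig, S. 2021. Lifelong multi-agent path finding in large-scale warehouses. In *AAAI*, 11272–11281.
- Sanjay, V.; and Li, J. 2026. Scalable long-horizon planning with staggered updates for lifelong MAPF. arXiv:2608.06702.
- Sutton, R. S.; Singh, S.; Precup, D.; and Ravindran, B. 1998. Improved switching among temporally abstract actions. In *NIPS*.
- Wang, X.; Cao, C.; and Tang, H. 2026. Reachability-certified subteam decomposition for locally interacting multi-agent MDPs. arXiv:2609.08366.

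## A Proofs

Put $\delta=\gamma^m/(1-\gamma)$.

### A.1 Proof of Theorem 5.1

**Splitting the return.** Follow any infinite sequence of joint actions from a state $u$. Let $u(k)$ be the state after $k$ steps, and let $P_z$ be the first $H$ actions of the agents in $z$.

Two agents that collide in $u(k)$, with $k\ge1$, have visited a common cell within $k$ steps, so their distance in $u$ is at most $2k$. If $k<m$, then $2k\le\mathcal V$, so they belong to the same group of $Z(u)$. Consequently,
$$
\Big|\sum_{k\ge1}\gamma^k r(u(k))-\sum_{z\in Z(u)}Q_z(u,P_z)\Big|\le\sum_{k\ge m}\gamma^k=\delta. \tag{2}
$$
Indeed, for $k<H$, step $k$ contributes to the difference $\gamma^k$ times the total penalty for collisions between different groups. This penalty is $0$ for $k<m$, and it always lies in $[-1,0]$ by (1). For $k\ge H$, step $k$ contributes $\gamma^k r(u(k))$, and $|r|\le1$.

**Overwriting the optimum.** A *table* $A$ of actions has a row for each agent and a column for each time $0,1,2,\dots$. Let $J(A)$ be its return from $s$. Let $A_0$ record the actions of a deterministic optimal policy, so that $J(A_0)=V^*(s)$.

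Fix a run $s(0),s(1),\dots$ of the algorithm, including all outputs of the solver. Obtain $A_{t+1}$ from $A_t$ by writing each plan computed at time $t$ into its group's rows, in columns $t,\dots,t+H-1$.

Each agent executes its most recent plan, so columns $0,\dots,t-1$ of both $A_t$ and $A_{t+1}$ hold the actions actually executed. Both tables therefore pass through $s(0),\dots,s(t)$ and earn the same rewards up to and including time $t$. Since $|r|\le 1$, it also follows that $J(A_t)$ converges to the return of the run.

Apply (2) with $u=s(t)$ to the remaining columns of each of the two tables. A group that does not replan has the same rows in both, so its $Q_z$ is unchanged. For a group that replans, the erased entries form a plan, whose value is at most $\max_{P'}Q_z(u,P')$. Its $Q_z$ thus falls by at most the error of its new plan. Hence
$$
J(A_t)-J(A_{t+1})\le\gamma^t\,(2\delta+e_t). \tag{3}
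$$
Sum (3) over $t\ge0$ and take expectations over the run:
$$
V^*(s)-V^{GD}(s)\le\frac{2\delta}{1-\gamma}+\sum_{t\ge0}\gamma^t\,\mathbb E[e_t].\qquad\blacksquare
$$

### A.2 Proof of Corollary 5.2

Case (a) is immediate from Theorem 5.1.

In case (b), each agent contributes at most $1/n$ in absolute value to $r_z$. For $n\ge2$ this follows from (1) and $r_{goal}\le|p_{collide}|$, and for $n=1$ from $|r|\le1$. So $\max|r_z|\le|z|/n$. The groups are disjoint, so (a) holds.

In case (c), the terms $k<H$ in the proof of (2) give
$$
\sum_z Q_z-\delta\le Q_{\mathcal N}\le\sum_z Q_z
$$
for every joint plan. Apply the left inequality to the groups' optimal plans and the right one to the solver's plans. This shows that the groups' errors sum to at most $\delta$ plus the error of the joint plan. Errors are nonnegative, so the same bound holds for the groups that replan. Thus $\mathbb E[e_t]\le\epsilon+\delta$, and Theorem 5.1 gives $C=3$. $\blacksquare$

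## B Solver Errors Add Across Groups

We show that the bound $6\gamma^m/(1-\gamma)^2+\epsilon/(1-\gamma)$ fails if every call may have error $\epsilon$ in the units of the whole fleet.

Take $n=3$, $\gamma=1/2$, $p_{collide}=-1/6$, and $r_{goal}=\epsilon$ for any $\epsilon\in(0,1/6]$. Then $|r|\le1$. Let $\mathcal V\ge2$, and place the agents in a long corridor, pairwise more than $\mathcal V$ apart. Each agent's goals alternate between the cell to the right of its start and the start itself, in that order.

Let the solver tell any lone agent to wait, and let it solve larger groups exactly. Every call then has error at most $\sum_{k\ge1}2^{-k}\epsilon=\epsilon$.

Under GD-RHCR no agent ever moves, so $V^{GD}(s)=0$. By moving back and forth, each agent could collect $\epsilon$ at every time $t\ge1$ without collisions, so $V^*(s)\ge3\epsilon$. The bound in question equals $24\cdot2^{-m}+2\epsilon$, which is less than $3\epsilon$ once $\mathcal V$ and $H$ are large.
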